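\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title[A short proof of Krylov's error bound]
{A short proof of Krylov's error bound for finite-difference
Bellman equations with Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Krylov's rate $\tau^{1/4}+h^{1/2}$,
$\tau\le1$, for an implicit scheme for degenerate Bellman equations
with fixed directions of differentiation and bounded data that are
Lipschitz in $x$ and $1/2$-H\"older in $t$. An explicit soft minimum
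over the mesh replaces both the shaking of coefficients and the
discrete Bernstein estimate. The bound is uniform in the discount
rate $\lambda$ after adding a term $\lambda\tau$, which cannot be
omitted.
\end{abstract}

\maketitle

\section{Introduction}

Value functions of controlled diffusions satisfy Bellman equations,
and monotone finite-difference schemes are a standard way to compute
them. If the diffusion degenerates, the solution may be no better than
Lipschitz. Then the error of a scheme cannot be read off from Taylor's
formula, and one first has to find a smooth supersolution close to the
solution.

Krylov obtained error bounds in this way for constant coefficients
\cite{Kr97} and, by ``shaking the coefficients'' before mollifying,
for variable ones \cite{Kr99}, \cite{Kr00}. Barles and Jakobsen
\cite{BJ} improved the bounds for general monotone schemes. For
operators built from derivatives in finitely many fixed directions,
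the rate $\tau^{1/4}+h^{1/2}$, with time step $\tau$ and space step
$h$, is the main result of Krylov's paper \cite{Kr05}. There the
scheme itself is shaken, and the effect of this is controlled by a
chain of three estimates: a discrete gradient estimate of Bernstein
type, Lipschitz dependence of the discrete solution on the
coefficients, and its H\"older continuity in time. The analogous facts
for the differential equation come from control theory. Krylov later
found an easier proof of the gradient estimate
\cite[Section~4]{Kr07}. Together with the rest of \cite{Kr05}, this is
the simplest earlier proof that we know of. The extensions to domains
\cite{DK} and to optimal stopping \cite{GS} follow the plan of
\cite{Kr05}.

Here we use none of these estimates, and solve no perturbed equation.
The smooth supersolution is written down explicitly in terms of the
discrete solution $u$:
\begin{equation}\label{intro}
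w(x)=-\theta\log\Big(\kappa\sum_{y\in h\bZ^d}
\exp\big(-u(y)/\theta-\sqrt{1+|y-x|^2/\ep^2}\,\big)\Big),
\end{equation}
where $\theta$ is of order $\ep$ and $\kappa$ is a normalizing factor.
Whatever $u$ is, $w$ is smooth on the scale $\ep$. The point is
Theorem \ref{thm:super}: $w$ is a supersolution of the same scheme for
\emph{every} $\ep\ge2h$. This follows by summing an elementary
inequality over the edges of the mesh, and needs no regularity of $u$.
The choice $\ep=2h$ gives at once the only continuity of $u$ that we
use. The choice $\ep\approx\tau^{1/4}+h^{1/2}$ allows us to compare any
two schemes with each other, so that one argument yields both sides of
the error bound.

Several ingredients are borrowed. Formula \eqref{intro} is a lattice
form of the Hopf--Cole, or Laplace, approximation of an
inf-convolution; see \cite{TFHO}. Lemma \ref{lem:soft} is modeled on
the proof of the Cram\'er--Rao inequality, with the logarithmic mean
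standing in for the chain rule as in \cite{Ma}. Comparing two step
sizes directly goes back to \cite{CLi}, doubling a variable in error
estimates is familiar from \cite{CL}, and the limit is identified as
in \cite{BS}. The principle that the two equations being compared
should be treated symmetrically is Krylov's \cite{Kr97}. We have not
seen Lemma \ref{lem:soft} or Theorem \ref{thm:super} elsewhere.

We end with notation. By $D_l$ we mean the derivative along a vector
$l$, and by $D^n_x$ any derivative of order $n$ in $x$. We write
$a_+=a\vee0$. The letter $N$ without a subscript stands for constants
that depend only on the numbers $K,d,d_1$ introduced below.

\section{Main results}

Fix $T>0$, $K\ge1$, $\lambda\ge0$, integers $d,d_1\ge1$, and a
separable metric space $A$. The index $k$ runs over
$\pm1,\dots,\pm d_1$. The data are vectors $\ell_k\in\bR^d$, real
functions $\sigma^\alpha_k,b^\alpha_k,c^\alpha,f^\alpha$ of
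$(t,x)\in[0,T]\times\bR^d$, continuous in $\alpha\in A$, and a real
function $g(x)$.

\begin{assumption}\label{ass}
We have $\ell_{-k}=-\ell_k$, $|\ell_k|\le K$,
$\sigma^\alpha_{-k}=\sigma^\alpha_k$, $b^\alpha_k\ge0$, and
$c^\alpha\ge\lambda$. Each of the functions
$\psi=\sigma^\alpha_k,b^\alpha_k,c^\alpha-\lambda,f^\alpha,g$ satisfies
$$
|\psi|\le K,\qquad
|\psi(t,x)-\psi(s,y)|\le K(|x-y|+|t-s|^{1/2}).
$$
\end{assumption}

This is the setting of \cite{Kr05}, and we keep it throughout. Put
$a^\alpha_k=(\sigma^\alpha_k)^2/2$ and
\begin{gather*}
\delta_\tau u(t)=\frac{u(t+\tau)-u(t)}{\tau},\qquad
\delta_{h,l}u(x)=\frac{u(x+hl)-u(x)}{h},\\
\Delta_{h,l}u(x)=\frac{u(x+hl)-2u(x)+u(x-hl)}{h^2},\\
L^\alpha=\sum_k(a^\alpha_kD^2_{\ell_k}+b^\alpha_kD_{\ell_k})-c^\alpha,
\qquad
L^\alpha_h=\sum_k(a^\alpha_k\Delta_{h,\ell_k}
+b^\alpha_k\delta_{h,\ell_k})-c^\alpha.
\end{gather*}
We write $L^\alpha_h(t,x)$ to show where the coefficients are
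evaluated. In $H_T=[0,T)\times\bR^d$ consider the problem
\begin{equation}\label{pde}
\partial_tv+\sup_{\alpha\in A}[L^\alpha v+f^\alpha]=0,\qquad
v(T,\cdot)=g.
\end{equation}
It has exactly one bounded continuous viscosity solution $v$, the
value function of the associated control problem (see \cite{FS}). This
fact, which defines $v$, is the only outside result used in the proof
of Theorem \ref{thm:main}. Let $v_{\tau,h}$ be the bounded solution of
\begin{equation}\label{scheme}
\delta_\tau u+\sup_{\alpha\in A}[L^\alpha_hu+f^\alpha]=0
\quad\text{in }H_T,\qquad u(t,\cdot)=g\quad\text{for }t\ge T.
\end{equation}
This is the scheme of \cite{Kr05}, where $u((t+\tau)\wedge T)$ is
written for $u(t+\tau)$.

\begin{theorem}\label{thm:main}
There are constants $N_1=N_1(K,d_1,T)$ and $N_2=N_2(K,d_1)$ such that,
for all $\tau\in(0,1]$ and $h>0$,
\begin{equation}\label{rate}
|v-v_{\tau,h}|\le N_1(\tau^{1/4}+h^{1/2}+\lambda\tau)
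\quad\text{in }H_T.
\end{equation}
For $\lambda\ge N_2$ one can choose $N_1$ independent of $T$.
\end{theorem}

\begin{remark}\label{rem:literal}
In particular, the error is at most
$N_1(1+\lambda)(\tau^{1/4}+h^{1/2})$, which is Krylov's theorem. Its
statement in the arXiv version of \cite{Kr05} (Theorem 2.2) mentions
neither a dependence of the constant on $\lambda$ nor an upper bound
on $\tau$. Both are necessary, as one sees with $\sigma=b=0$ and
$T-\tau\le t<T$.

If $c=\lambda$, $f=0$, $g=1$, then $v=e^{\lambda(t-T)}$ and
$v_{\tau,h}=(1+\lambda\tau)^{-1}$. The error tends to
$\lambda\tau/(1+\lambda\tau)$ as $t\uparrow T$, so the last term in
\eqref{rate} has the right order for $\lambda\tau\le1$.

If $c=0$, $f=1$, $g=0$, then $v=T-t$ and $v_{\tau,h}=\tau$, so the
estimate fails as $\tau\to\infty$. For $\tau>1$ only boundedness is at
issue, and \eqref{bound} below bounds the error by $2K(1+T+\tau)$, and
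by $2K$ if $\lambda\ge1$.
\end{remark}

The other two results of \cite{Kr05} follow with no additional term.

\begin{corollary}\label{cor:main}
{\rm(i)} Problem \eqref{pde} with $L^\alpha_h$ in place of $L^\alpha$
has a unique bounded solution $v_h$, and $|v-v_h|\le N_1h^{1/2}$ in
$H_T$.

{\rm(ii)} Let $\lambda\ge N_2$ and let the data be independent of $t$.
If $\tilde v$ is the bounded viscosity solution of
$\sup_\alpha[L^\alpha u+f^\alpha]=0$ and $\tilde v_h$ is the bounded
solution of $\sup_\alpha[L^\alpha_hu+f^\alpha]=0$ in $\bR^d$, then
$|\tilde v-\tilde v_h|\le N_1h^{1/2}$ with $N_1=N_1(K,d_1)$.
\end{corollary}

Section \ref{sec:comp} contains standard facts about the scheme. The
new work is done in Sections \ref{sec:tools} and \ref{sec:est}, and
Section \ref{sec:proof} completes the proofs.

\section{Solvability and comparison for the scheme}\label{sec:comp}

For a large constant $C$ the operators $L^\alpha_h+C$ have nonnegative
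weights, with sum at most $C$. Hence, once $u(t+\tau,\cdot)$ is known,
\eqref{scheme} is the fixed point problem for a contraction:
$$
u=(1+C\tau)^{-1}\big(u(t+\tau,\cdot)
+\tau\sup_\alpha[(L^\alpha_h+C)u+f^\alpha]\big).
$$
Solving it on the strips $T-(j+1)\tau\le t<T-j\tau$ one after another,
we see that $v_{\tau,h}$ exists, is unique, and is continuous on each
strip.

Take $\tau,\tau'>0$ and $T'\ge T+(\tau\vee\tau')$. From now on time
variables range over $[0,T']$. For functions of $(t,s,x)$, let $\cD$
be the sum of $\delta_{\tau'}$ acting in $t$ and $\delta_\tau$ acting
in $s$.

\begin{lemma}\label{lem:max}
Let $\Psi(t,s,x)$ be bounded, let $\Psi\le0$ for $t\vee s\ge T$, and
let
$$
\cD\Psi+\sup_\alpha L^\alpha_h(t,x)\Psi\ge0\quad\text{for }t,s<T.
$$
Then $\Psi\le0$. The same holds for functions $\Psi(t,x)$ of one time
variable, with $\delta_\tau$ in place of $\cD$.
\end{lemma}

\begin{proof}
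By backward induction on $t+s$, in steps of $\tau\wedge\tau'$, it is
enough to consider $t,s<T$ such that $\Psi(t+\tau',s,\cdot)\le0$ and
$\Psi(t,s+\tau,\cdot)\le0$. Suppose that $S=\sup_x\Psi(t,s,x)>0$. At
the points $x$ where $\Psi(t,s,x)>0$ we have
$$
\Psi/\tau\le\sup_\alpha L^\alpha_h\Psi\le C(S-\Psi).
$$
This is impossible when $\Psi$ is close to $S$. The case of one time
variable is identical.
\end{proof}

Thus $v_{\tau,h}$ lies below every bounded supersolution of
\eqref{scheme} and above every bounded subsolution. The barriers
$\pm K(1+T'-t)$ and $\pm K$ give
\begin{equation}\label{bound}
|v_{\tau,h}|\le K(1+T'-t),\qquad\text{and}\qquad
|v_{\tau,h}|\le K\quad\text{if }\lambda\ge1.
\end{equation}

We need one more barrier. Let $\ep\in(0,1]$ and
$\lambda(T'-T)\le\ep$. Let $g_\ep$ be a standard mollification of $g$
on the scale $\ep$, and put $\rho(t)=e^{\lambda(t-T)}$. For $t<T$,
\begin{equation}\label{rho}
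0\le\delta_\tau\rho-\lambda\rho\le\lambda^2\tau\le\lambda\ep,\qquad
|(L^\alpha_h+\lambda)g_\ep|\le N/\ep .
\end{equation}
Therefore $|(\delta_\tau+L^\alpha_h)(\rho g_\ep)+f^\alpha|\le
N(\lambda\ep+1/\ep)$ for $t<T$. Also $|\rho g_\ep-g|\le N\ep$ for
$t\ge T$. So $\rho g_\ep\pm N(\ep+(T'-t)/\ep)$ are barriers, and
\begin{equation}\label{term}
|v_{\tau,h}-\rho g_\ep|\le N\big(\ep+(T'-t)/\ep\big).
\end{equation}

\begin{remark}\label{rem:lift}
Fix $x_0\in\bR^d$ and put $\pi(z)=x_0+\sum_{k=1}^{d_1}z^k\ell_k$ for
$z\in\bR^{d_1}$. For all $\tau$ and $h$, the function
$v_{\tau,h}(t,\pi(z))$ solves \eqref{scheme} in $\bR^{d_1}$, with the
data composed with $\pi$ and with the coordinate vectors $\pm e_k$ as
directions. Assumption \ref{ass} holds with $K^2\sqrt{d_1}$ in place
of $K$. Hence, to compare two discrete solutions at $x_0$, we may
suppose that $x_0=0$ and
\begin{equation}\label{std}
d=d_1,\qquad\ell_{\pm k}=\pm e_k,\quad k=1,\dots,d.
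\end{equation}
\end{remark}

\section{Technical tools}\label{sec:tools}

\begin{lemma}\label{lem:edge}
For $m_0,m_1>0$ and real $\sigma_0,\sigma_1,\gamma,q$,
\begin{multline*}
(\sigma_0^2m_0-\sigma_1^2m_1)\log\frac{m_0}{m_1}
\ge2\gamma q(\sigma_0m_0-\sigma_1m_1)
-(\sigma_0-\sigma_1)^2(m_0+m_1)\\
-\gamma^2\big[m_0(e^{-q}-1+q)+m_1(e^q-1-q)\big].
\end{multline*}
\end{lemma}

\begin{proof}
The logarithmic mean $m=\int_0^1m_0^{1-r}m_1^r\,dr$ satisfies
$m\log(m_0/m_1)=m_0-m_1$ and $m\ge m_0\wedge m_1$. Therefore, with
$X=\sigma_0m_0-\sigma_1m_1$, the left-hand side equals
$$
\frac{X^2-(\sigma_0-\sigma_1)^2m_0m_1}{m}
\ge2\gamma qX-\gamma^2q^2m-(\sigma_0-\sigma_1)^2(m_0+m_1).
$$
By the inequality between the geometric and arithmetic means,
$$
m_0^{1-r}m_1^r\le(1-r)e^{-rq}m_0+re^{(1-r)q}m_1 .
$$
Integration in $r$ gives
$q^2m\le m_0(e^{-q}-1+q)+m_1(e^q-1-q)$.
\end{proof}

Let $\ep\ge2h$ and $\phi(z)=(1+|z|^2/\ep^2)^{1/2}$. For a bounded
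function $p$ on $h\bZ^d$ define its soft minimum
$$
W(x)=-\log\sum_{y\in h\bZ^d}e^{-p(y)-\phi(y-x)},\qquad x\in\bR^d .
$$
This function is bounded. Since
$|D^n_xe^{-\phi}|\le N\ep^{-n}e^{-\phi}$, we have
\begin{equation}\label{smooth}
|D^n_xW|\le N\ep^{-n},\qquad1\le n\le4 .
\end{equation}

Fix $x$ and let $E$ be the average in $y$ with respect to the
probability weights
$$
\mu(y)=e^{W(x)-p(y)-\phi(y-x)}.
$$
Below, $W$ is evaluated at $x$ and $\phi$ stands for $\phi(y-x)$. Fix
also $l=\pm e_k$ and write $\delta=\delta_{h,l}$,
$\Delta=\Delta_{h,l}$, $W^\pm=W(x\pm hl)$, and
$\psi^\pm(y)=\psi(y\pm hl)$ for functions of $y$. From
$|D_l\phi|\le1/\ep$, $0\le D_l^2\phi\le1/(\ep^2\phi)$, and $\phi\ge1$
we get
\begin{equation}\label{phi}
|\phi^\pm-\phi|,\ |W^\pm-W|\le\frac h\ep\le\frac12,\qquad
0\le\Delta\phi\le\frac{2}{\ep^2\phi}\le\frac1{h^2}.
\end{equation}
The definition of $W$ and a shift of $y$ give, for bounded $\beta$,
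\begin{equation}\label{shift}
Ee^{\phi-\phi^\mp}=e^{W-W^\pm},\qquad
E[\beta e^{p-p^+}]=E[\beta^-e^{\phi-\phi^-}].
\end{equation}

\begin{lemma}\label{lem:soft}
Let $\sigma$ and $b\ge0$ be bounded functions on $h\bZ^d$ with
Lipschitz constant $K$. Then, for any real numbers $\bar\sigma$ and
$\bar b$,
\begin{align}
\bar\sigma^2\Delta W&\le E\big[\sigma^2\Delta p
+2(\sigma-\bar\sigma)^2\Delta\phi\big]+2K^2,\label{second}\\
\bar b\,\delta W&\le E\big[b\,\delta p+5\ep^{-1}|b-\bar b|\big]+3K.
\label{first}
\end{align}
\end{lemma}

\begin{proof}
Put
$$
q=\phi^+-\phi+\tfrac12(W^+-W^-),\qquad z=e^{h^2\Delta W/4},\qquad
\gamma=z\bar\sigma .
$$
Then $q-q^-=h^2\Delta\phi$, and $Ee^{-q}=Ee^{q^-}=z^{-2}$ by
\eqref{shift}. Apply Lemma \ref{lem:edge} with
$(m_0,m_1,\sigma_0,\sigma_1)=(\mu,\mu^+,\sigma,\sigma^+)$, so that
$\log(m_0/m_1)=h\delta(p+\phi)$. Sum over $y$, and shift $y$ in the
terms that contain $\mu^+$. All the series converge absolutely, and we
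obtain
$$
h^2E[\sigma^2\Delta(p+\phi)]\ge
h^2E[(2\gamma\sigma-\gamma^2)\Delta\phi]
+2\gamma^2(1-z^{-2})-2K^2h^2,
$$
that is,
$$
2\bar\sigma^2(z^2-1)\le
h^2E[\sigma^2\Delta p+(\sigma-\gamma)^2\Delta\phi]+2K^2h^2 .
$$
Because $0\le h^2\Delta\phi\le1$,
$$
h^2(\sigma-\gamma)^2\Delta\phi\le
2h^2(\sigma-\bar\sigma)^2\Delta\phi+2\bar\sigma^2(z-1)^2 .
$$
Now \eqref{second} follows from
$$
2(z^2-1)-2(z-1)^2=4(z-1)\ge4\log z=h^2\Delta W.
$$

For \eqref{first}, put $\beta=b-\bar b$, $r=h(\delta W-\delta p)$, and
$J=e^{W^+-W+\phi-\phi^-}$. By \eqref{shift} we have $Ee^r=1$ and,
since $b\ge0$,
$$
E[br]\le E[b(e^r-1)]=E[\beta(e^r-1)]=E[\beta^-J-\beta].
$$
By \eqref{phi}, $J\le3$ and $|J-1|\le4h/\ep$, so the last expression
is at most $3Kh+4h\ep^{-1}E|\beta|$. Divide by $h$ and add the
inequality $-E[\beta]\,\delta W\le\ep^{-1}E|\beta|$.
\end{proof}

\section{Main estimates}\label{sec:est}

In this section we assume \eqref{std} and write $u=v_{\tau,h}$. With a
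constant $N_2\ge9$ to be chosen, put
$$
\xi(s)=2K\exp\big(2(N_2-\lambda)_+(T'-s)\big),\qquad
\theta(s)=\ep\xi(s).
$$
By \eqref{bound}, and since $1-e^{-r}\ge r/2$ on $[0,1]$,
\begin{equation}\label{xi}
|u|\le\xi,\qquad\text{and}\qquad
\delta_\tau\theta\le-(N_2-\lambda)_+\theta\quad\text{if }2N_2\tau\le1.
\end{equation}
For $\ep\ge2h$ define
\begin{gather*}
\kappa^{-1}=\sup_x\sum_{y\in h\bZ^d}e^{-\phi(y-x)/2}\le N(\ep/h)^d,\\
w(s,x)=-\theta(s)\log\Big(\kappa\sum_{y\in h\bZ^d}
e^{-u(s,y)/\theta(s)-\phi(y-x)}\Big).
\end{gather*}
Thus $w=\theta W$, where $W$ is the soft minimum of
$p=u/\theta-\log\kappa$.

\begin{theorem}\label{thm:super}
One can choose $N_2=N_2(K,d_1)$ so that, whenever $2N_2\tau\le1$ and
$\ep\ge2h$,
\begin{equation}\label{super}
\delta_\tau w(s,x)+L^\alpha_h(t,x)w(s,x)+f^\alpha(t,x)
\le N\theta(s)|t-s|/\ep^2
\end{equation}
for all $t,s<T$, $x\in\bR^d$, and $\alpha\in A$. Moreover, in this case
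$u\le w$ on $[0,T']\times\bR^d$.
\end{theorem}

\begin{proof}
Fix $(s,x)$ and let $E$ be the average from Section \ref{sec:tools},
whose weights are now $\mu=\kappa e^{(w-u)/\theta-\phi}$. Here $w$ is
taken at $(s,x)$, while $u$ and the data are taken at $(s,y)$. Put
$P=w-Eu$. The choice of $\kappa$ gives
$Ee^{(u-w)/\theta+\phi/2}\le1$, so by Jensen's inequality
\begin{equation}\label{gap}
\theta E\phi\le2P .
\end{equation}
We show that the positive quantity $P$ absorbs the errors.

Let $s<T$, and mark values at time $s+\tau$ with a hat. Jensen's
inequality also gives
$$
\hat w=-\hat\theta\log Ee^{(u-w)/\theta-\hat u/\hat\theta}
\le E\hat u+(\hat\theta/\theta)P .
$$
Hence, by \eqref{xi},
\begin{equation}\label{time}
\delta_\tau w\le E\delta_\tau u-(N_2-\lambda)_+P .
\end{equation}

Next fix $\alpha$, drop it from the notation, and mark the values of
the data at $(t,x)$ with a bar. They differ from the values at $(s,y)$
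by at most $K\ep\omega$, where $\omega=\phi+|t-s|^{1/2}/\ep$. Lemma
\ref{lem:soft}, \eqref{phi}, and the bound $\ep(1+|u|)\le2\theta$ yield
\begin{align*}
\bar a_k\Delta_{h,\ell_k}w&\le E[a_k\Delta_{h,\ell_k}u]
+K^2\theta E[2\omega^2/\phi+1],\\
\bar b_k\delta_{h,\ell_k}w&\le E[b_k\delta_{h,\ell_k}u]
+K\theta E[5\omega+3],\\
\bar f-\bar cw=E[\bar f-\bar cu]-\bar cP
&\le E[f-cu]+2K\theta E\omega-\lambda P .
\end{align*}
Here $1\le\omega\le\omega^2/\phi\le2\phi+2|t-s|/\ep^2$. Add these
inequalities (the first two for all $k$) to \eqref{time}, and use
\eqref{gap}. The left-hand side of \eqref{super} is then at most
$$
E[\delta_\tau u+L_hu+f]-N_2P+N_0\big(P+\theta|t-s|/\ep^2\big),
$$
where $N_0=N_0(K,d_1)$ does not depend on $N_2$. The first term is
nonpositive by \eqref{scheme}, so \eqref{super} holds with
$N_2=N_0\vee9$.

For $s\ge T$ we have $u=g$, and \eqref{gap} with $\theta\ge2K\ep$ gives
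$$
w=Eg+P\ge g(x)-K\ep E\phi+P\ge g(x).
$$
Together with \eqref{super} for $t=s$, this says that $w$ is a bounded
supersolution of \eqref{scheme}. Hence $u\le w$.
\end{proof}

\begin{corollary}\label{cor:close}
Under the same conditions, $w(s,0)\le u(s,0)+N\theta(s)$.
\end{corollary}

\begin{proof}
First use the theorem with $\ep=2h$, and keep only the term $y=0$ in
the sum defining $w$. This gives
\begin{equation}\label{lip}
u(s,x)\le u(s,0)+\xi(s)(|x|+Nh),\qquad x\in\bR^d .
\end{equation}
Now take any $\ep\ge2h$, and keep the terms with $y\in[-\ep,\ep]^d$ in
the sum defining $w(s,0)$. There are at least
$(\ep/h)^d\ge1/(N\kappa)$ of them, and by \eqref{lip} each is at least
$e^{-u(s,0)/\theta(s)-N}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1. Comparison of two schemes.}
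Let $u=v_{\tau,h}$ and $u'=v_{\tau',h'}$, where
$\bar\tau:=\tau\vee\tau'\le1$. Put $T'=T+\bar\tau$ and
$$
\ep=\bar\tau^{1/4}+(h\vee h')^{1/2}+\lambda\bar\tau .
$$
We claim that, with $N_1$ as in the theorem,
\begin{equation}\label{cauchy}
|u'-u|\le N_1\ep .
\end{equation}
By symmetry and Remark \ref{rem:lift}, it is enough to assume
\eqref{std} and to prove that $u'(t,0)-u(t,0)\le N\xi(0)\ep$. Indeed,
$\xi(0)\le2Ke^{2N_2(T+1)}$, and $\xi(0)=2K$ if $\lambda\ge N_2$. Since
$|u|,|u'|\le\xi(0)$, we may suppose that $2N_2\ep\le1$. Then Section
\ref{sec:est} applies to $u$, and \eqref{rho}, \eqref{term} hold for
both schemes.

With a constant $B>0$ to be chosen, put $\chi(t,s)=1+(t-s)^2/\ep^4$
and
$$
U(t,s,x)=w(s,x)+\big(\rho(t)-\rho(s)\big)g_\ep(x)+B\theta(s)\chi(t,s).
$$
Note that $1+|t-s|/\ep^2\le2\chi$ and $\ep\le\theta$. For $t,s<T$ we
apply $\mathcal L=\cD+L^\alpha_{h'}(t,x)$ to the three terms of $U$.

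By Taylor's formula, \eqref{smooth}, and $h,h'\le\ep^2$, we have
$|(L^\alpha_{h'}-L^\alpha_h)w|\le N\theta$. So \eqref{super} gives
$$
\mathcal Lw+f^\alpha(t,x)\le N\theta\chi .
$$
By \eqref{rho} and $|\rho(t)-\rho(s)|\le\lambda|t-s|$,
$$
\mathcal L\big[(\rho(t)-\rho(s))g_\ep\big]
\le N\lambda\ep+N\lambda|t-s|/\ep\le N\lambda\theta\chi .
$$
Finally, $\cD\chi=(\tau+\tau')/\ep^4\le2$ and
$\chi(t,s+\tau)\ge\chi(t,s)/3$. With $\Lambda=\lambda\vee N_2\ge9$, it
follows from \eqref{xi} that
$$
\mathcal L(\theta\chi)
=\theta\cD\chi+\chi(t,s+\tau)\delta_\tau\theta-c^\alpha\theta\chi
\le\theta(2-\Lambda\chi/3)\le-\Lambda\theta\chi/9 .
$$
Thus $\mathcal LU+f^\alpha(t,x)\le0$ for all $\alpha$, if
$B=B(K,d_1)$ is large enough.

If $t\vee s\ge T$, then both $T'-t$ and $T'-s$ are at most
$|t-s|+\ep^4$. Using $u\le w$ and \eqref{term}, and enlarging $B$ if
necessary, we get
\begin{align*}
u'(t,x)-U&\le(u'-\rho g_\ep)(t,x)-(u-\rho g_\ep)(s,x)-B\theta\chi\\
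&\le N\ep\chi-B\theta\chi\le0 .
\end{align*}
Lemma \ref{lem:max}, with $h'$ in place of $h$, now shows that
$u'(t,x)-U\le0$ everywhere. Take $s=t$ and $x=0$. By Corollary
\ref{cor:close},
$$
u'(t,0)\le w(t,0)+B\theta(t)\le u(t,0)+N\xi(0)\ep ,
$$
which proves \eqref{cauchy}.

\smallskip
\emph{Step 2. Identification of the limit.}
By \eqref{cauchy}, $v_{\tau',h'}$ converges uniformly as
$\tau',h'\to0$ to a bounded function $\bar v$, and \eqref{rate} holds
with $\bar v$ in place of $v$. It remains to check that $\bar v$ is a
continuous viscosity solution of \eqref{pde}.

To see that $\bar v$ is continuous at $(t_0,x_0)\in H_T$, let
$\tau'\to0$ through values for which $(T-t_0)/\tau'$ is not an
integer; the corresponding $v_{\tau',h'}$ are continuous at that point.
From \eqref{term} we get $|\bar v-\rho g_\ep|\le N(\ep+(T-t)/\ep)$ for
every $\ep\in(0,1]$. Hence $\bar v(t,\cdot)\to g$ uniformly as
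$t\uparrow T$.

Let $\varphi$ be smooth and bounded together with its derivatives, and
let $\bar v-\varphi$ attain its maximum at $z_0\in H_T$. After adding
$|z-z_0|^4/(1+|z-z_0|^4)$ to $\varphi(z)$, we may suppose that every
maximizing sequence tends to $z_0$. Take $\tau=h=1/n$ and a point
$z_n$ at which $v_{\tau,h}-\varphi$ is within $n^{-3}$ of its supremum
over $H_T$. Then $z_n\to z_0$. For large $n$, each of the differences
$\delta_\tau$, $\delta_{h,\ell_k}$, $\Delta_{h,\ell_k}$ of
$v_{\tau,h}-\varphi$ at $z_n$ is at most $2/n$. Inserting this in
\eqref{scheme} and letting $n\to\infty$, we find that at $z_0$
$$
\partial_t\varphi+\sup_\alpha
[L^\alpha\varphi+c^\alpha(\varphi-\bar v)+f^\alpha]\ge0 .
$$
Minima are treated in the same way. Hence $\bar v=v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) Extend the data to $t>T$ by their values at $T$. The equation for
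$v_h$ is an ordinary differential equation in the space of bounded
functions on $\bR^d$. Its right-hand side is globally Lipschitz in the
unknown and continuous in $t$, so it has a unique solution, of class
$C^1$ on $[0,T+1]$. Therefore
$$
r:=\sup_{H_T}|\delta_\tau v_h-\partial_tv_h|
+\sup_{[T,T+\tau]\times\bR^d}|v_h-g|\to0\quad\text{as }\tau\to0 .
$$
The functions $v_h\pm r(1+T+\tau-t)$ are barriers for $v_{\tau,h}$. So
$v_{\tau,h}\to v_h$, and we let $\tau\to0$ in \eqref{rate}.

(ii) Take $g=0$. The functions
$\tilde v_h\pm(1+\lambda\tau)^{(t-T)/\tau}\sup|\tilde v_h|$ are
barriers for $v_{\tau,h}$. Likewise, $v$ lies between
$\tilde v\pm e^{\lambda(t-T)}\sup|\tilde v|$, by the comparison
principle for bounded viscosity sub- and supersolutions of
\eqref{pde}. Put $t=0$ in \eqref{rate}, let $T\to\infty$, and then let
$\tau\to0$.
\end{proof}

\section{Concluding remarks}

The choice of $q$ in Lemma \ref{lem:soft} is suggested by the
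following computation, which the proofs above do not use. Let $d=1$,
let $p$ and $\sigma$ be smooth with bounded derivatives, and replace
the sum defining $W$ by an integral. With
$S=\sigma(p+\phi)'-\sigma'$, integration by parts gives
$$
E[\sigma^2(p+\phi)''+(\sigma')^2]=ES^2
\ge E[2\bar\sigma qS-\bar\sigma^2q^2]
=E[2\bar\sigma\sigma q'-\bar\sigma^2q^2].
$$
This is the Cram\'er--Rao argument. For $q=\phi'-E\phi'=\phi'+W'$ we
have $W''=E[\phi''-q^2]$, and hence
$$
\bar\sigma^2W''\le
E[\sigma^2p''+(\sigma-\bar\sigma)^2\phi''+(\sigma')^2].
$$
The oscillation of $\sigma$ enters only through its square. For this
reason the coefficients do not have to be shaken.

Finally, the gradient estimates of \cite{Kr05} and \cite{Kr07} say
more than \eqref{lip}. They are local, and they control increments
shorter than $h$ in arbitrary directions. We have not reproved them;
the error bound in the whole space does not require them.

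\end{document}
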